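# Local interventions control Abelian sandpile avalanches within a factor 4/3, and this is sharp on multigraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Jongh, Járai, Boucherie and van Lieshout introduced an average-cost Markov decision process in which a controller pays to remove grains from an Abelian sandpile in order to reduce avalanche sizes. They proved that local intervention policies are optimal on three classes of graphs, and asked whether this extends to other graphs. We determine the exact worst case in their model, which allows parallel edges. On every finite connected graph and for every intervention cost, an explicit local intervention policy has at most $4/3$ times the optimal long-run cost. For every positive intervention cost, we construct graphs with parallel edges on which the ratio between the best local intervention policy and the optimum tends to $4/3$. The upper bound is proved by comparison with a random walk lower bound on the cost of all policies. We show that the worst-case gap between this lower bound and the optimum is also exactly $4/3$. Finally, we give a simple graph with three non-sink vertices on which, at intervention cost $3/2$, no local intervention policy is optimal.

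## 1 Introduction

In the Abelian sandpile model [1, 6], grains fall one at a time on random vertices of a graph. An overloaded vertex topples and passes grains to its neighbors, which may topple in turn, and grains that reach a designated sink are lost. A single grain can thus set off a very large avalanche. The model is a standard example of self-organized criticality, and a natural setting in which to ask how well such cascades can be controlled.

De Jongh, Járai, Boucherie and van Lieshout [8] formulate this question as follows. Before each addition, a controller may remove one grain at cost $\beta\ge0$. Each toppling costs $1$. The *gain* $g^\pi(\eta)$ of a policy $\pi$ is its long-run average cost from the initial configuration $\eta$, and $g^*(\eta)$ is the smallest possible gain. A *local intervention policy* fixes a set $W$ of vertices, removes a grain from $W$ whenever there is one, and otherwise does nothing. We write $g^{\mathrm{loc}}(\eta)$ for the smallest gain of such a policy, over all sets $W$ and all rules for selecting a grain in $W$.

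The main theorem of [8] shows that a local intervention policy is optimal for $\beta$ in an explicit interval, provided that $W$ is *topple-free*, meaning that no vertex of $W$ topples in stationarity. This gives $g^{\mathrm{loc}}=g^*$ for all $\beta$ on the one-dimensional lattice, the complete graph and the star graph. Topple-freeness can fail, however, even on the square lattice. The authors ask whether similar policies are optimal on other graphs [8, Section 5]. They point in particular to intervention sets formed by the vertices with the largest values of $\phi$, the expected time for a continuous-time random walk to reach the sink.

Our first result shows that this proposal is always within a constant factor of optimal. Let $\pi_\beta$ be the local intervention policy with intervention set
$$W_\beta=\{x:\ \deg(x)\ge2,\ \phi(x)>\beta\}$$
that selects the occupied vertex of $W_\beta$ with the largest value of $\phi$, breaking ties in a fixed order. Let $\ell$ be the average of the solution to the obstacle problem in Section 3.1. This random walk quantity depends only on the graph and on $\beta$.

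**Theorem 1.1.** *On every finite connected graph with a sink, for every $\beta\ge0$ and every initial configuration $\eta$,*
$$\ell\le g^*(\eta)\le g^{\mathrm{loc}}(\eta)\le g^{\pi_\beta}(\eta)\le\tfrac43\,\ell .$$
*If every vertex in the set $V$ of non-sink vertices has degree at least two, then moreover*
$$\frac{3}{4|V|}\sum_{x\in V}\min\{\phi(x),\beta\}\le g^*(\eta)\le g^{\pi_\beta}(\eta)\le\frac1{|V|}\sum_{x\in V}\min\{\phi(x),\beta\}.$$

The theorem requires neither topple-freeness nor an upper bound on the degrees. The policy $\pi_\beta$ is found by solving one linear system with $|V|$ unknowns.

Our second result shows that the constant cannot be improved, for any positive intervention cost.

**Theorem 1.2.** *Fix $\beta>0$. There are sequences $(\mathcal P_m)$ and $(\mathcal R_m)$ of finite connected graphs with parallel edges for which the following limits hold as $m\to\infty$, uniformly in the initial configuration.*

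*(a) On $\mathcal P_m$, we have $g^*\to\frac34\beta$ and $g^{\mathrm{loc}}\to\beta$.*

*(b) On $\mathcal R_m$, we have $\ell\to\frac34\beta$ and $g^*\to\beta$.*

*Hence the suprema of $g^{\mathrm{loc}}/g^*$ and of $g^*/\ell$ over finite connected graphs, with parallel edges allowed, both equal $4/3$.*

Part (a) covers every intervention set and every selection rule. Part (b) shows that the gain formula of [8] can be unattainable by any policy once topple-freeness is dropped; see Remark 3.2. Both constructions use parallel edges, as permitted in [8]. For simple graphs we do not determine the sharp constant, but Proposition 4.1 shows that exact optimality can fail there too.

### 1.1 Related work

The control of sandpiles was studied numerically by Cajueiro and Andrade [2, 3], among others. De Jongh, Boucherie and van Lieshout [7] analyzed the effect of a single intervention on the next avalanche. The closest work is [8], from which we take the model, the class of policies and the idea of ranking vertices by $\phi$. Our lower bound $\ell$ uses the linear potential argument in the proof of [8, Theorem 3.10], with the potential chosen by an obstacle problem. Obstacle problems are familiar in sandpile theory from the work of Levine and Peres [9].

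The main new steps are an upper bound that tolerates topplings inside the intervention set, its comparison with $\ell$, and the extremal graphs. Two devices in the proofs come from other areas. Bounding the service rate of each initial segment of a priority order is standard in queueing theory [4]. The completion of the square in Proposition 3.5 follows the proof by Correa, Schulz and Stier-Moses [5] of the $4/3$ bound of Roughgarden and Tardos [11] for selfish routing.

### 1.2 Organization

Section 2 defines the model and records its stationary balance equations. Section 3 proves Theorem 1.1. Section 4 presents the simple counterexample and the two graph sequences of Theorem 1.2. Section 5 discusses the remaining questions.

## 2 Model definition

We follow the conventions of [8].

### 2.1 The Abelian sandpile model

Let $\mathcal G=(V\cup\{s\},E)$ be a finite connected undirected graph with sink $s$, possibly with parallel edges but without loops. Put $n=|V|$. A configuration $\eta:V\to\mathbb Z_{\ge0}$ is *stable* if $\eta(x)<\deg(x)$ for all $x\in V$. Its *mass* is $\sum_x\eta(x)$. We call $\deg(x)-1$ the *capacity* of $x$, and say that $x$ is *critical* if it holds exactly that many grains.

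An unstable vertex *topples* by sending one grain along each incident edge. The resulting stable configuration and the number of topplings at each vertex do not depend on the order of the topplings [6].

A *leaf* is a vertex of $V$ of degree one, and $V_2$ is the set of the other vertices of $V$. Leaves are empty in every stable configuration.

Let $\Delta$ be the graph Laplacian restricted to $V\times V$. It is symmetric and positive definite, and $\Delta^{-1}$ has nonnegative entries. The function $\phi$ is defined by $\Delta\phi=1$. We extend all functions on $V$ by zero at $s$, and write
$$\langle f,f'\rangle=\sum_{x\in V}f(x)f'(x),\qquad \bar f=\frac1n\langle f,1\rangle,$$
$$\mathcal E(f,f')=\langle f,\Delta f'\rangle=\sum_{\{x,y\}\in E}(f(x)-f(y))(f'(x)-f'(y)).$$
Edges in the last sum are counted with multiplicity.

### 2.2 The sandpile Markov decision process

Step $t$ starts from a stable configuration $\eta_t$. The controller either removes one grain from an occupied vertex or does nothing, in which case the step is *idle*. A grain is then added at a uniformly chosen vertex of $V$, independently of the past, and stabilization produces $\eta_{t+1}$. The cost of the step is the number of topplings, plus $\beta$ if a grain was removed.

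A *policy* chooses the action as a function of $\eta_t$. Allowing randomization or dependence on the history would not lower the optimal gain [10, Chapter 9].

### 2.3 The stationary balance equations

Fix a policy and one of its recurrent classes. In stationarity on this class, let $u(x)$ be the expected number of topplings at $x$ per step, and let $r(x)$ be the probability of a removal at $x$. The average cost on the class is
$$\gamma=\langle u,1\rangle+\beta\langle r,1\rangle .$$
The gain from any initial configuration is a convex combination of these averages. It therefore suffices to bound $\gamma$ on an arbitrary recurrent class, and we use $u,r,\gamma$ in this sense throughout.

The expected change of each height is zero, so, as in Dhar's formula [6],
$$\Delta u=\frac1n-r. \tag{1}$$
Pairing (1) with any function $f:V\to\mathbb R$ gives
$$\gamma=\bar f+\langle1-\Delta f,u\rangle+\langle\beta-f,r\rangle. \tag{2}$$
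In particular,
$$\gamma=\bar\phi-\langle\phi-\beta,r\rangle. \tag{3}$$

Call $x$ *pendant at* $x'\in V$ if all edges of $x$ lead to $x'$. Such a vertex *fires* in a step if it is critical after the controller's action and receives the new grain. During stabilization, the height of $x$ changes by $\deg(x)$ times the difference between the toppling numbers of $x'$ and $x$. Since the final height is stable, $x$ topples exactly as often as $x'$, plus once if it fires. By (1), its firing rate satisfies
$$0\le u(x)-u(x')\le\frac1{n\deg(x)}. \tag{4}$$

## 3 Local intervention policies on general graphs

We first bound the gain of every policy from below. We then bound the gain of $\pi_\beta$ from above and compare the two bounds.

### 3.1 A lower bound for all policies

Let $q$ be the unique minimizer of $\frac12\mathcal E(f,f)-\langle f,1\rangle$ among functions $f:V\to\mathbb R$ with $f\le\beta$ on $V_2$. Define
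$$Q=\{x\in V_2:q(x)=\beta\},\qquad \ell=\bar q .$$
Varying one coordinate at a time shows that $q$ solves the obstacle problem
$$q\le\beta\ \text{ on }V_2,\qquad \Delta q\le1\ \text{ on }V,\qquad \Delta q=1\ \text{ on }V\setminus Q. \tag{5}$$

**Proposition 3.1.** *Every policy satisfies $\gamma\ge\ell$.*

*Proof.* Take $f=q$ in (2). Since $r$ vanishes outside $V_2$, both inner products are nonnegative by (5). ∎

**Remark 3.2.** In the notation of [8], we have $q=\phi_Q+\beta p_Q$ on $V\setminus Q$. The two inequalities in (5) are then the conditions $\underline\beta_Q\le\beta\le\overline\beta_Q$ of [8, Theorem 3.10], and $\ell$ is the value of the gain formula in [8, Theorem 3.9] for $W=Q$. Thus the interval condition holds for a suitable intervention set on every graph and for every $\beta$. Topple-freeness is the only hypothesis that restricts the use of that theorem.

### 3.2 The gain of the priority policy

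For $x\in V_2$, let $\omega(x)$ be one plus the number of leaves adjacent to $x$. The next lemma takes the place of topple-freeness.

**Lemma 3.3.** *Let $S\subseteq V_2$. If a policy removes a grain from $S$ whenever $S$ contains one, then*
$$\sum_{x\in S}r(x)\ge\frac1n\sum_{x\in S}\omega(x).$$

*Proof.* Let $\widehat S$ consist of $S$ and the leaves adjacent to it. The right-hand side equals $|\widehat S|/n$. If $S$ is never empty on the recurrent class, the left-hand side is $1$ and we are done.

Otherwise, divide time into cycles, starting a new cycle at each step that begins with $S$ empty. A cycle of $\lambda$ steps contains exactly $\lambda-1$ removals from $S$. We claim that it contains at most $\lambda-1$ additions in $\widehat S$.

Suppose that all its additions are in $\widehat S$. An addition in $\widehat S$ made while $S$ is empty leaves exactly one grain in $S$, because vertices of $S$ have degree at least two. The next action removes this grain. By induction, every step of the cycle ends with exactly one grain in $S$. This is impossible for the last step, which proves the claim.

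In every cycle, the removals from $S$ are therefore at least as numerous as the additions in $\widehat S$. The ergodic theorem completes the proof. ∎

Define $\psi=\min\{\phi,\beta\}$ on $V_2\cup\{s\}$. For a leaf $x$ with neighbor $x'$, put $\psi(x)=1+\psi(x')$. Here $x'\in V_2\cup\{s\}$ because the graph is connected. Note that also $\phi(x)=1+\phi(x')$.

**Proposition 3.4.** *The policy $\pi_\beta$ satisfies $\gamma\le\bar\psi$.*

*Proof.* List $W_\beta$ as $x_1,\dots,x_J$ in order of priority. Put $a_i=\phi(x_i)-\beta$ and $a_{J+1}=0$, so that $a_1\ge\dots\ge a_{J+1}$. Lemma 3.3 applies to every set $\{x_1,\dots,x_j\}$. Summation by parts gives
$$\langle\phi-\beta,r\rangle=\sum_{j=1}^J(a_j-a_{j+1})\sum_{i\le j}r(x_i)\ge\frac1n\sum_{i=1}^J\omega(x_i)a_i=\bar\phi-\bar\psi .$$
Now apply (3). ∎

### 3.3 Comparison of the two bounds

**Proposition 3.5.** *We have $\bar\psi\le\frac43\ell$.*

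*Proof.* On an edge incident to a leaf, $\psi$ and $\phi$ have the same increment. On every other edge, the increment of $\psi$ lies between zero and that of $\phi$. Hence
$$\mathcal E(\psi,\psi)\le\mathcal E(\psi,\phi)=\langle\psi,1\rangle .$$
Since $\Delta q\le1$ and $\Delta^{-1}$ is nonnegative, we have $q\le\phi$. It follows that $\psi=\beta=q$ on $Q$. Outside $Q$, we have $\Delta q=1$. Therefore
$$\langle\psi-q,1\rangle=\langle\psi-q,\Delta q\rangle=\tfrac14\mathcal E(\psi,\psi)-\mathcal E\big(q-\tfrac12\psi,\ q-\tfrac12\psi\big)\le\tfrac14\langle\psi,1\rangle .$$
Rearranging gives $\frac34\bar\psi\le\bar q$. ∎

*Proof of Theorem 1.1.* Propositions 3.1, 3.4 and 3.5 yield
$$\tfrac34\bar\psi\le\ell\le g^*(\eta)\le g^{\mathrm{loc}}(\eta)\le g^{\pi_\beta}(\eta)\le\bar\psi\le\tfrac43\ell .$$
If there are no leaves, then $\psi=\min\{\phi,\beta\}$ on all of $V$. ∎

## 4 Lower bounds on specific graph classes

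We begin with a small example that can be computed exactly. We then construct the graphs $\mathcal R_m$, and obtain $\mathcal P_m$ by modifying them.

### 4.1 The one-dimensional lattice with a chord

Take the path $1,2,3$, join each endpoint to the sink, and add the edge $\{1,3\}$. Without this last edge, some local intervention policy is optimal for every $\beta$ [8, Theorem 1.2].

**Proposition 4.1.** *On this simple graph, with $\beta=3/2$, every initial configuration satisfies*
$$g^*\le\frac{107}{78}<\frac{67}{48}=g^{\mathrm{loc}}.$$

*Proof.* Here $\phi=(3/2,\,2,\,3/2)$, so (3) and (1) give
$$\gamma=\tfrac53-\tfrac12r(2),\qquad r(2)=\tfrac13+u(1)+u(3)-2u(2).$$

First take $W=\{2\}$. Vertex $2$ is empty after each action, and an addition there does not affect the other heights. An addition at an endpoint changes the unordered pair of endpoint heights as follows, with two listed outcomes being equally likely:
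$$01\to02,\,11;\qquad02\to01^*,\,12;\qquad11\to12;\qquad12\to02^*,\,22;\qquad22\to12 .$$
A star marks the transitions that leave a grain at vertex $2$. The pair $00$ is transient, and the stationary weights of $01,02,11,12,22$ are $(2,4,1,6,3)/16$. Thus $r(2)=\frac13+\frac13\cdot\frac{10}{16}=\frac{13}{24}$ and $\gamma=\frac{67}{48}$.

Modify this policy so that it also removes a grain from vertex $1$ in the configuration $(2,0,2)$. After the action, the pair $22$ is now replaced by $12$, and the stationary weights of $01,02,11,12$ become $(2,4,1,6)/13$. This gives $r(2)=\frac{23}{39}$ and $\gamma=\frac{107}{78}$.

It remains to check the other intervention sets. If $2\notin W$, then $\gamma=5/3$. A recurrent class without idle steps has $\gamma\ge3/2$. This covers $W=V$, since no step ends in the empty configuration.

By symmetry, the last case is $W=\{1,2\}$, on a class with idle steps. An idle step starts from $(0,0,j)$. If $j\le1$, the mass stays at most $2$ until the next idle step. If $j=2$, grains added in $W$ are removed at once, until an addition at vertex $3$ produces $(1,1,0)$. The mass then again stays at most $2$ until the next idle step. Hence vertex $1$ never topples. Equation (1) at vertex $3$ gives $u(3)=\frac19+\frac13u(2)$, so $r(2)\le\frac49$ and $\gamma\ge\frac{13}9>\frac{67}{48}$. ∎

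### 4.2 The reservoir graph

Fix $\beta>0$. For a large integer $m$, put
$$N=m^4,\qquad C=\lfloor2N/\beta\rfloor,\qquad D=N^3 .$$
All error terms below refer to $m\to\infty$ and are uniform over policies and recurrent classes.

The graph $\mathcal R_m$ has two parts.

- The *reservoir* consists of a *hub* $h$ and $N$ *feeders*. Each feeder is joined to $h$ by $D$ edges, and $h$ is joined to the sink by $C$ edges.
- The *trap* consists of vertices $w,w_1,\dots,w_N$. Each $w_i$ is joined to $w$ by two edges.

The two parts are connected by a single edge $\{h,w\}$. The total capacity of the trap is $3N$.

Informally, the bound $\ell$ treats the trap as absorbing everything that crosses this edge. But the feeders release their sand in such large portions that the trap overflows before the controller can act.

Summing (1) over $V$ gives
$$\langle r,1\rangle=1-Cu(h). \tag{6}$$
The feeders and the vertices $w_i$ are pendant. Using (4), (6) and $\beta C\le2N$, we obtain
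$$\gamma\ge\beta(1-Cu(h))+Nu(h)+Nu(w)\ge\beta-N\big(u(h)-u(w)\big). \tag{7}$$
For a set $I$ of steps, let $U_x(I)$ be the number of topplings at $x$ and $A_h(I)$ the number of additions at $h$.

*Proof of Theorem 1.2(b).* Summing $\Delta q\le1$ over the reservoir gives $(C+1)q(h)-q(w)\le N+1$. Since $q\le\beta$ on the trap, $q(h)\le\beta/2+o(1)$. At each feeder, $\Delta q\le1$ gives $q\le q(h)+1/D$. Hence $\ell\le\frac34\beta+o(1)$.

Now fix any policy, and let $Z=U_h-U_w$ be the net flow into the trap. In a single step, $Z\le3N$.

Consider an interval $I$ of steps in which no feeder fires. We claim that
$$Z(I)\le1+A_h(I)/C. \tag{8}$$
Steps in which $h$ does not topple have $Z\le0$, so we may assume that $h$ topples in the last step of $I$. After its last toppling, every feeder topples and returns $D$ grains. The height of $h$ is thus at least $ND$ at the end of $I$, and it was at most $ND+C$ at the start. The net exchange with the feeders is zero, so
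$$CU_h(I)+Z(I)\le A_h(I)+C .$$
Together with $Z(I)\le U_h(I)$, this proves (8).

By (4), the total firing rate of the feeders is at most $1/D$. Applying (8) between consecutive firings yields
$$u(h)-u(w)\le\frac{3N+1}D+\frac1{nC}=O(N^{-2}).$$
By (7), every policy has $\gamma\ge\beta-o(1)$. Both limits now follow from $g^*\le\frac43\ell$. ∎

### 4.3 The pacemaker graph

Put
$$k=m^2,\qquad B=N^5,\qquad H=N^8 .$$
To obtain $\mathcal P_m$ from $\mathcal R_m$, delete the edge $\{h,w\}$ and add:

- a *pacemaker* $p$, joined to $h$ by $B$ edges and to $w$ by one edge;
- $k-1$ leaves attached to $p$;
- a *guard* $y$, joined to $p$ by $H$ edges.

Then
$$n=2N+k+3,\qquad\deg(h)=B+ND+C,\qquad\deg(p)=B+H+k .$$
A *tick* is an addition at $p$ or at one of its leaves. It has probability $k/n$ and delivers one grain to $p$.

The idea is that ticks can drain the reservoir in small portions, which the trap can absorb. This requires keeping $p$ almost full while occasionally removing a grain from it. A local intervention policy must either leave $p$ alone or empty it before every idle step, and we show that both choices are costly.

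Let $R=B+O(N^4)$ be the total capacity of the vertices other than $p$ and $y$. We take $m$ so large that
$$R+3N\le2B,\qquad ND+C+2\le B,\qquad\frac kn\ge\frac2C. \tag{9}$$
Equations (6) and (7) hold on $\mathcal P_m$ with the same proofs. Summing (1) over the reservoir also gives
$$Cu(h)+B\big(u(h)-u(p)\big)=\frac{N+1}n-\sum_{x\in\text{reservoir}}r(x). \tag{10}$$

#### 4.3.1 A policy with small gain

**Lemma 4.2.** *Some policy on $\mathcal P_m$ has gain at most $\frac34\beta+o(1)$ from every initial configuration.*

*Proof.* Let $M$ denote the mass in the reservoir, and put $M^+=\deg(h)-2$ and $M^-=M^+-C$. If $M\ge M^-$, then $\eta(h)\ge M^--ND=B-2$. By (9), the hub then topples on receiving $B$ grains.

Call a stable configuration *ready* if $y,w_1,\dots,w_N$ are empty, $M\le M^+$, and it is of one of two kinds:

- *armed*: $\eta(p)=\deg(p)-1$, $\eta(w)=0$ and $M\ge M^-$;
- *disarmed*: $\eta(p)=\deg(p)-2$ and $\eta(w)=1$.

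Let $\Gamma$ be the set of configurations obtained from a ready configuration by one addition and stabilization. The possible additions act as follows.

An addition at $y$ or in the trap causes no toppling. An addition in the reservoir may fire a feeder, but it cannot topple $h$, since $M^++1<\deg(h)$.

A tick in a disarmed configuration makes $p$ critical. A tick in an armed configuration sets off a *wave*, in which $p$, its leaves, $y$, $h$ and the feeders each topple once, apart from the possible initial firing of a leaf. A wave lowers $M$ by $C$ and sends one grain to $w$. After either kind of tick, $p$ is critical and $\eta(w)=1$.

On $\Gamma$, use the following rule, whose cases are mutually exclusive.

1. If $y$ or some $w_i$ is occupied, remove that grain.
2. If $M=M^++1$, remove a grain from $h$.
3. If $\eta(p)+\eta(w)=\deg(p)$, remove a grain from $p$ when $p$ is critical and $M<M^-$, and from $w$ otherwise.
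4. In all other cases, do nothing.

Each case produces a ready configuration, so $\Gamma$ is closed.

We next extend the rule so that every recurrent class lies in $\Gamma$. An idle step with an addition at a noncritical vertex raises the mass by one. A removal followed by such an addition moves a grain, so any two stable configurations of equal mass can be reached from each other. If the mass is at least $\deg(h)$, it can be lowered: rearrange the grains so that $h$ is critical, remove a grain elsewhere, and add one at $h$. Configurations in $\Gamma$ have mass greater than $\deg(h)$. Hence, from every configuration, some sequence of actions and additions leads to $\Gamma$. Outside $\Gamma$, let the policy take the first action of a shortest such sequence. The chain then enters $\Gamma$ almost surely.

We now show that removals at $h$ are rare. Suppose that step $t$ ends with $M=M^++1$. Since $M$ grows by at most one per step, each of the steps $t-C,\dots,t-1$ ends with $M>M^-$. None of them contains a wave, because a wave leaves $M\le M^-$. They therefore contain at most one tick, since a first tick would arm the configuration and the next would set off a wave. As $Ck/n\to\infty$,
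$$r(h)\le\mathbb P\big(\mathrm{Bin}(C,k/n)\le1\big)=o(1).$$

There are no other removals in the reservoir, and $u(h)=u(p)$. Thus (10) gives $Cu(h)=\frac12+o(1)$, and (6) gives $\langle r,1\rangle=\frac12+o(1)$. Every toppling belongs to a wave or is the firing of a leaf or feeder, so
$$\langle u,1\rangle\le(N+k+2)u(h)+\frac kn+\frac1D=\frac\beta4+o(1).$$
Adding the intervention cost gives $\gamma\le\frac34\beta+o(1)$. ∎

#### 4.3.2 Intervention sets that contain the pacemaker

**Lemma 4.3.** *Every local intervention policy on $\mathcal P_m$ with $p\in W$ satisfies $\gamma\ge\beta-o(1)$.*

*Proof.* If the recurrent class has no idle steps, then $\gamma\ge\beta$. Otherwise, start a new cycle at each idle step, and consider a cycle of $\lambda$ steps.

The pacemaker is empty at both ends of the cycle, so the initial mass is at most $R+H-1$. Every step but the first includes a removal. At the end of each step, the mass plus the number of grains lost to the sink so far in the cycle is therefore at most $R+H$.

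Suppose that $p$ topples during the cycle, and let $t$ be the last step in which it does. After the last toppling of $p$, the guard topples and returns $H$ grains. Step $t$ thus ends with at least $H$ grains at $p$. It follows that at most $R$ grains have reached the sink by then. Moreover, $\lambda\ge H$, since the grains at $p$ must be removed one at a time.

After step $t$, or throughout the cycle if $p$ does not topple, each toppling of $h$ sends $C$ grains to the sink and $B$ grains to $p$. The latter must all be removed within the cycle. This part of the cycle therefore sends at most $C\lambda/B$ grains to the sink.

In total, at most $(R/H+C/B)\lambda$ grains reach the sink. The ergodic theorem gives $Cu(h)\le R/H+C/B=o(1)$, and (6) yields $\gamma\ge\beta\langle r,1\rangle\ge\beta-o(1)$. ∎

#### 4.3.3 Intervention sets that avoid the pacemaker

The next lemma allows arbitrary interventions away from $p$.

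**Lemma 4.4.** *Every policy on $\mathcal P_m$ that never removes a grain from $p$ satisfies $\gamma\ge\beta-o(1)$.*

*Proof.* By (10), $u(h)-u(p)\le1/B$. In view of (7), it suffices to prove
$$N\big(u(p)-u(w)\big)\le o(1). \tag{11}$$

Observe the stationary process during the steps $[T]=\{1,\dots,T\}$, where $T=mB$. Note that $kT/n\le B$. The net flow into the trap is now $Z=U_p-U_w$, and again $Z\le3N$ in each step.

Let $A(I)$ be the number of ticks in $I$, and put
$$Y=\max_I\big|A(I)-k|I|/n\big|,$$
where $I$ ranges over the subintervals of $[T]$. Doob's $L^2$ inequality gives $\mathbb EY\le2\sqrt T$.

By (4), the guard fires during $[T]$ with probability at most $T/H$. Assume for now that it does not. We distinguish three types of steps:

- (a) a feeder fires;
- (b) the grain is added at $h$ while $h$ is critical;
- (c) the grain is added at $p$, at a leaf or in the trap, and $p$ topples.

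In any other step, neither $h$ nor $p$ topples. Such a step has $Z\le0$, and it can raise the height of $h$ only through an addition at $h$.

**From the first to the last step of type (c).** Suppose that steps of type (c) occur, and let $t_1$ and $t_2$ be the first and the last. Put $I=\{t_1,\dots,t_2-1\}$.

In a step of type (c), before $p$ first topples, it can receive only the new grain and the grains stored in the trap. Hence $\eta_{t_1}(p)$ and $\eta_{t_2}(p)$ both lie in $[\deg(p)-3N-1,\ \deg(p)-1]$. There are no removals at $p$, and its net exchange with the guard is zero. The balance of grains at $p$ therefore gives
$$\big|A(I)-Z(I)-B\big(U_p(I)-U_h(I)\big)\big|\le3N. \tag{12}$$

If $U_p(I)>U_h(I)$, then (12) and $A(I)\le B+Y$ imply $Z(I)\le Y+3N$.

If $U_p(I)\le U_h(I)$, then (12) implies $A(I)\le Z(I)+3N$. During $I$, the mass outside the guard falls by at most $R+3N\le2B$. Counting the grains that reach the sink gives
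$$CZ(I)\le CU_p(I)\le CU_h(I)\le|I|+2B .$$
Using $2/C\le k/n$, we obtain
$$2Z(I)\le\frac{k|I|}n+\frac{4B}C\le A(I)+Y+\frac{4B}C\le Z(I)+3N+Y+\frac{4B}C .$$

In both cases, after including step $t_2$,
$$Z(\{t_1,\dots,t_2\})\le\frac{4B}C+Y+6N. \tag{13}$$

**The remaining steps.** Let $F$ be the number of steps of type (a) in $[T]$. Each contributes at most $3N$ to $Z$. Deleting these steps and the block $\{t_1,\dots,t_2\}$, if it exists, leaves at most $F+2$ intervals.

In a step of type (b), no vertex topples twice. Indeed, before a first repeated toppling, each vertex has received at most one grain along each edge not leading to the sink. A vertex $x\ne h$ has then had at most $2\deg(x)-1$ grains in total, and $h$ at most $2\deg(h)-C$, which is too few to topple twice.

Such a step therefore has $Z\le1$ and leaves at most $\deg(h)-C$ grains at $h$. Within one of our intervals, the next step of type (b) requires at least $C$ further additions at $h$. The steps outside the block thus contribute at most
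$$3NF+F+2+A_h([T])/C. \tag{14}$$

**Taking expectations.** We have $\mathbb EZ([T])=T(u(p)-u(w))$ and $\mathbb EA_h([T])=T/n$. By (4), $\mathbb EF\le T/D$. We use (13) and (14) when the guard does not fire, and $Z([T])\le3NT$ when it does. This gives
$$u(p)-u(w)\le\frac4{mC}+\frac2{\sqrt T}+\frac{6N+2}T+\frac{3N+1}D+\frac1{nC}+\frac{3NT}H .$$
Since $N=m^4$, $D=N^3$, $T=mN^5$ and $H=N^8$, the right-hand side is $O(1/(mN))$. This proves (11). ∎

*Proof of Theorem 1.2(a).* Every local intervention policy is covered by Lemma 4.3 or Lemma 4.4. Combining these lemmas with Theorem 1.1 and Lemma 4.2 gives
$$\beta-o(1)\le g^{\mathrm{loc}}(\eta)\le\tfrac43\,g^*(\eta)\le\beta+o(1),$$
uniformly in $\eta$. ∎

## 5 Discussion

The exact optimality results of [8] do not extend to all graphs, but an approximate version does. An explicit local intervention policy is always within a factor $4/3$ of optimal. When parallel edges are allowed, no choice of intervention set and selection rule guarantees a smaller factor, at any positive intervention cost. The loss on $\mathcal P_m$ arises because a good controller must hold one vertex just below its threshold, which a local intervention policy cannot do while leaving many steps idle.

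The extremal graphs use edge multiplicities that are polynomial in the number of vertices. Over simple graphs and all $\beta>0$, Theorem 1.1 and Proposition 4.1 place the supremum of $g^{\mathrm{loc}}/g^*$ between $871/856$ and $4/3$, and we do not know its value. Our results also do not decide whether local intervention policies are exactly optimal on square lattices.

Finally, Theorem 1.1 approximates $g^*$ within a factor $4/3$ in polynomial time. By Theorem 1.2(b), a better factor on general graphs cannot be certified by comparison with $\ell$. It would be interesting to know whether a better factor can be achieved efficiently by other means.

## References

[1] P. Bak, C. Tang and K. Wiesenfeld. Self-organized criticality: An explanation of the 1/f noise. *Phys. Rev. Lett.* 59 (1987), 381–384.

[2] D. O. Cajueiro and R. F. S. Andrade. Controlling self-organized criticality in sandpile models. arXiv:1305.6648.

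[3] D. O. Cajueiro and R. F. S. Andrade. A dynamical programming approach for controlling the directed abelian Dhar–Ramaswamy model. arXiv:1305.6668.

[4] E. G. Coffman, Jr. and I. Mitrani. A characterization of waiting time performance realizable by single-server queues. *Oper. Res.* 28 (1980), 810–821.

[5] J. R. Correa, A. S. Schulz and N. E. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econom. Behav.* 64 (2008), 457–469.

[6] D. Dhar. Self-organized critical state of sandpile automaton models. *Phys. Rev. Lett.* 64 (1990), 1613–1616.

[7] M. C. de Jongh, R. J. Boucherie and M. N. M. van Lieshout. Optimal local interventions in the two-dimensional Abelian sandpile model. arXiv:2603.24459 (2026).

[8] M. C. de Jongh, A. A. Járai, R. J. Boucherie and M. N. M. van Lieshout. Controlling avalanche sizes in the Abelian sandpile model. arXiv:2611.15549 (2026).

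[9] L. Levine and Y. Peres. Scaling limits for internal aggregation models with multiple sources. *J. Anal. Math.* 111 (2010), 151–219.

[10] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[11] T. Roughgarden and É. Tardos. How bad is selfish routing? *J. ACM* 49 (2002), 236–259.
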